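\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\Lng}{\mathcal{L}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Ready}{\mathsf{Ready}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\quo}[1]{\ulcorner #1\urcorner}
\newcommand{\nxt}{\rightsquigarrow}

\title{How to Go in Circles without Circular Definitions:\\
Epistemic Logic with Modal Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic of Gattinger and Wang, each world has a non-circular dictionary of
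Boolean definitions. We let definitions use the whole static language, including
the modalities and the synonymy operator, and ask whether non-circularity still
keeps self-reference out. The answer depends on the number of words.
With infinitely many proposition letters, every satisfiable formula has a model
whose vocabulary is arranged in finitely many ranks, and over arbitrary frames it
has a finite tree model. With any fixed finite number of letters, at least 28, a
formula can force an infinite regress of definitions. Validity is then
$\Pi^1_1$-complete, already for one agent, both over arbitrary frames and over S5
frames. The same happens with infinitely many letters if formulas and definitions
may also state \emph{the} definition of an expression.
\end{abstract}

\section{Introduction}

On his fourteenth voyage in Lem's \emph{Star Diaries}~\cite{Lem}, Ijon Tichy wants
to know what \emph{sepulki} are. The encyclopedia refers him to a second entry, the
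second refers him to a third, and the third refers him back to \emph{sepulki}.

An editor could prevent this by forbidding circular entries. But suppose that Tichy
has no encyclopedia and asks the locals instead. Each of them owns an impeccable
dictionary. The first explains a word in terms of what her neighbour believes. The
neighbour's belief involves a word which is basic for her, but which he explains in
terms of what somebody else believes, and so on. Nobody has a circular definition,
and still Tichy may never get an answer. Could a single sentence, uttered by the
first local, \emph{guarantee} that this happens?

The framework of Gattinger and Wang~\cite{GW} allows us to make the question
precise. Each world of their models carries a dictionary which defines some
proposition letters by Boolean combinations of undefined, or \emph{self-evident},
letters. The formula $P\equiv Q$ says that $P$ and $Q$ unfold to the same formula.
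Dictionaries vary between worlds, so agents can be ignorant or mistaken about
meanings. Gattinger and Wang give a complete axiomatization, and they suggest two
extensions that concern us here: modal definitions, and an operator $:=$ for stating
the definition of a letter.

We allow every formula of the static language to be a definition. Thus a word can
mean that Bob believes $q$, or that Bob takes $q$ and $r$ to be synonyms. We keep
the non-circularity condition, unfold letters wherever they occur, and require each
letter to have the truth value of its definition. Evaluating a letter can now send
us to another world and another dictionary. We call a model \emph{grounded} if this
process always stops. Our results are the following.
\begin{itemize}
\item With infinitely many letters, no satisfiable formula forces a regress. Any
model of a formula can be replaced by a grounded one on the same frame
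(Theorem~\ref{thm:rank}). Over arbitrary frames, finite trees suffice
(Theorem~\ref{thm:fmp}).
\item With finitely many letters, at least 28, some satisfiable formulas have no
grounded model. Over arbitrary frames, and also over KD45 and S5 frames, validity is
$\Pi^1_1$-complete (Theorem~\ref{thm:fin}). Hence no recursively enumerable proof
system is sound and complete.
\item With the operator $:=$, these negative results hold for infinitely many
letters as well (Theorem~\ref{thm:the}).
\end{itemize}
In the Boolean case the size of the vocabulary is irrelevant: the same axioms are
complete whether it is finite or not. Note also that our language has no
quantifiers, fixed points or common knowledge. Over arbitrary frames, a formula
explicitly describes only the worlds within a fixed distance. It controls the others
by making them reproduce its own text.

Among related work, the notion of groundedness comes from Kripke~\cite{Kripke}, and
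Yablo~\cite{Yablo} showed that an infinite regress can be as harmful as a circle.
Halbach, Leitgeb and Welch~\cite{HLW} study self-reference on Kripke frames for a
necessity predicate, with diagonalization supplied by arithmetic. In Lewitzka's
non-Fregean epistemic logic~\cite{Lew}, self-reference is expressed by circular
identities. Neither resource is available here. Our formulas use the classical idea
of pairing a text with its own quotation~\cite{Smu}, and the work lies in obtaining
quotation and its inverse from uncertainty about meanings. High undecidability is
known for dynamic epistemic logic with an explicit iteration operator~\cite{MM}.
To our knowledge, modal definitions have not been studied in the framework
of~\cite{GW}. Further comparisons are made in the conclusion.

Section~\ref{sec:logic} introduces the logic. Sections~\ref{sec:inf}
and~\ref{sec:fin} treat infinite and finite vocabularies, and Section~\ref{sec:the}
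treats the operator $:=$.

\section{Epistemic Logic with Modal Definitions}\label{sec:logic}

\subsection{Language, Models, Semantics}

Fix a non-empty countable set $\Prop$ of letters and a non-empty finite set $I$ of
agents.

\begin{definition}[Language]
The language $\Lng$ is given by
\[ A ::= p \mid \neg A \mid (A\land A) \mid \Box_i A \mid (A\equiv A) \]
with $p\in\Prop$ and $i\in I$. The symbols $\lor,\to,\leftrightarrow,\Diamond_i$ and
$\not\equiv$ are the usual abbreviations. A formula $A\equiv B$ is an
\emph{equation}, and it is \emph{trivial} if $A$ and $B$ are the same formula.
A formula other than a letter is \emph{compound}.
\end{definition}

We omit announcements, since after an update one has to decide whether modally
defined letters are evaluated again. Our lower bounds apply to any extension that
keeps the static semantics.

A \emph{substitution} is a map $\sigma\colon\Prop\to\Lng$. We write $A\sigma$ for
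the result of applying it to all occurrences of letters in $A$, and $A\sigma\tau$
for $(A\sigma)\tau$. A letter $p$ is \emph{self-evident} for $\sigma$ if
$p\sigma=p$. A \emph{dictionary} is a substitution $\sigma$ such that every letter
occurring in some $q\sigma$ is self-evident. This is the non-circularity condition
of~\cite{GW}. It implies that $A\sigma\sigma=A\sigma$, and that at least one letter
is self-evident.

\begin{definition}[Models and semantics]
A \emph{premodel} $\M$ consists of a frame $(W,(R_i)_{i\in I})$ and, for each
$w\in W$, a valuation $V_w\colon\Prop\to\{0,1\}$ and a dictionary $\sigma_w$.
Letters, $\neg$, $\land$ and $\Box_i$ have their usual Kripke semantics, and
\[ \M,w\vDash A\equiv B \iff A\sigma_w=B\sigma_w. \]
We call $A\sigma_w$ the \emph{meaning} of $A$ at $w$. A premodel is a \emph{model}
if
\begin{equation}\tag{M}\label{eq:M}
\M,w\vDash p\leftrightarrow p\sigma_w \qquad\text{for all $w\in W$ and $p\in\Prop$.}
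\end{equation}
Satisfiability and validity always refer to models.
\end{definition}

When all definitions are Boolean, \eqref{eq:M} is equivalent to the requirement that
Boolean formulas with the same meaning have the same truth value. We then obtain
exactly the models of~\cite{GW}. One might want to impose~\eqref{eq:M} on all
formulas instead of letters. But if $p\equiv q$ holds at $w$, then the meaning of
$\Box_i(p\equiv q)$ at $w$ has the form $\Box_i(A\equiv A)$. The stronger condition
would therefore validate $(p\equiv q)\to\Box_i(p\equiv q)$, and exclude the
ignorance about meanings that the framework is meant to describe.

\begin{definition}[Groundedness]
The pair $(w,p)$ \emph{depends on} $(v,q)$ if $p\sigma_w\neq p$ and $q$ has an
occurrence in $p\sigma_w$, outside all equations, such that the modalities above
this occurrence are $\Box_{i_1},\dots,\Box_{i_k}$, from the outside in, and
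$wR_{i_1}\cdots R_{i_k}v$. For $k=0$ the last condition means $w=v$.
A \emph{regress} is an infinite sequence of pairs, not necessarily distinct, each
depending on the next. A model without a regress is \emph{grounded}.
\end{definition}

Models with Boolean definitions are grounded, because one step leads to a
self-evident letter.

\subsection{Examples}

When we describe a dictionary, all letters that we do not mention are self-evident.

\begin{example}[A liar for two]
Let $w$ and $v$ each have the other as their only $i$-successor. Put
$p\sigma_w=\Box_iq$ and $q\sigma_v=\neg\Box_ip$. Both dictionaries are non-circular,
but~\eqref{eq:M} demands $V_w(p)=V_v(q)$ and $V_v(q)\neq V_w(p)$. If we drop the
negation, we obtain models in which $(w,p)$ and $(v,q)$ depend on each other.
\end{example}

\begin{example}[Asserting a meaning]
For a letter $e$ and a formula $T$, let
\[ \Eval(e,T) \;=\; \neg e\land(e\equiv\neg T). \]
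If this holds at $w$, then $e\sigma_w=\neg T\sigma_w$ is false at $w$
by~\eqref{eq:M}. For instance, $\Eval(e,\Diamond_ix)$ implies that $i$ considers
possible whatever $x$ means \emph{here}. This may be a long formula, and it may have
nothing to do with the meaning of $x$ at other worlds.
\end{example}

\begin{example}[Recognizing a word]
Substitutions preserve the main connective of a compound formula. Hence
$\Diamond_i(A\equiv\neg B)\land\Diamond_i(A\equiv(B\land B))$ can only be true if
$A$ is a letter. By placing this test inside $\Eval$, we can demand that the meaning
of an expression be a single letter.
\end{example}

We record these two observations for later use.

\begin{lemma}\label{lem:tools}
\begin{enumerate}[(i)]
\item In a model, $w\vDash\Eval(e,T)$ implies $w\vDash T\sigma_w$.
\item If $A\tau$ is a negation and $A\tau'$ is a conjunction, then $A$ is a letter.
\end{enumerate}
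\end{lemma}

\section{Infinitely Many Words}\label{sec:inf}

A model is \emph{$n$-ranked} if its letters can be given ranks in $\{0,\dots,n\}$,
independently of the world, so that whenever $p\sigma_w\neq p$, all letters in
$p\sigma_w$ have smaller rank than $p$. Such a model is grounded. As in Tarski's
hierarchy of languages, each word is explained only by words of lower rank.

The idea of the next proof is that an equation can be used only once. If
$A\equiv B$ holds at $w$, then its meaning at $w$ is a trivial equation. We follow
the equations of a given formula through successive unfoldings, change to new
letters each time one of them becomes trivial, and hide all other equations behind
letters.

\begin{theorem}\label{thm:rank}
Let $\Prop$ be infinite, and let $\phi\in\Lng$ have $n$ equations among its
subformulas. If $\phi$ is true at a world of a model, then it is true at that world
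in an $n$-ranked model on the same frame.
\end{theorem}

\begin{proof}
Let $\M$ be the given model, and let $E$ range over sets of at most $n$ equations.
Take a new letter $[A,E]$ whenever $A$ is a letter or an equation not in $E$. Its
rank is the number of non-trivial equations in $E$. Define $A^E=[A,E]$ for such $A$,
and in all other cases let $(\cdot)^E$ commute with the main connective. The map
$A\mapsto A^E$ is injective, since replacing each $[B,E]$ by $B$ inverts it.

Call $E$ \emph{active} at $w$ if some non-trivial equation in $E$ is true at $\M,w$.
On the frame of $\M$, define a structure $\M'$ over the new letters. The letter
$[A,E]$ is true at $w$ iff $\M,w\vDash A$, and
\[ [A,E]\sigma'_w=
\begin{cases}
(A\sigma_w)^{E\sigma_w} & \text{if $E$ is active at $w$,}\\
[A,E] & \text{otherwise.}
\end{cases} \]
Since $\sigma_w$ is idempotent, an equation in $E\sigma_w$ is true at $w$ only if it
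is trivial. So $E\sigma_w$ is not active at $w$, and $\sigma'_w$ is a dictionary.
If $E$ is active at $w$, then $\sigma_w$ makes one of its non-trivial equations
trivial, and trivial equations stay trivial. Hence definitions lower the rank.

If $E$ is active at $w$, then
\begin{equation}\tag{$*$}\label{eq:comm}
A^E\sigma'_w=(A\sigma_w)^{E\sigma_w}\qquad\text{for all }A.
\end{equation}
This follows by induction on $A$, using that $A\in E$ implies
$A\sigma_w\in E\sigma_w$.

Next we show that $\M',w\vDash A^E$ iff $\M,w\vDash A$, for all $A$, $E$ and $w$.
In the induction on $A$, only the case of an equation $B\equiv C$ in $E$ needs an
argument. If $E$ is active at $w$, use~\eqref{eq:comm} and injectivity. Otherwise
$\sigma'_w$ fixes $B^E$ and $C^E$, so $B^E\equiv C^E$ holds at $\M',w$ iff $B=C$.
As $E$ is not active, this is equivalent to $\M,w\vDash B\equiv C$.

To check~\eqref{eq:M}, consider a letter $[A,E]$ with $E$ active at $w$. By the
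previous paragraph we need that $A$ and $A\sigma_w$ have the same truth value at
$\M,w$. If $A$ is a letter, this is~\eqref{eq:M} for $\M$. If $A$ is an equation, it
follows from idempotence.

Finally, let $E$ be the set of equations in $\phi$. Then $\phi^E$ is $\phi$ with
each letter $p$ renamed to $[p,E]$. The new letters form a countably infinite set.
Rename them by a bijection onto $\Prop$ that sends $[p,E]$ to $p$ for the finitely
many $p$ in $\phi$.
\end{proof}

\begin{theorem}\label{thm:fmp}
Let $\Prop$ be infinite. Every satisfiable formula of $\Lng$ is true at the root of
a finite tree model in which only finitely many letters are ever defined. Hence
satisfiability over arbitrary frames is recursively enumerable.
\end{theorem}

\begin{proof}
Take a ranked model of $\phi$ and unravel it into a tree with root $w_0$. This
preserves truth, and therefore~\eqref{eq:M}. For each world $w$ and each $\Box_iA$
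false at $w$, fix an $i$-child of $w$ where $A$ is false, its \emph{witness}. Let
$S$ be the least set of pairs which contains $(w_0,\phi)$ and everything called by
its members, where:
\begin{itemize}
\item $(w,\neg A)$ calls $(w,A)$, and $(w,A\land B)$ calls $(w,A)$ and $(w,B)$;
\item $(w,p)$ calls $(w,p\sigma_w)$ if $p\sigma_w\neq p$;
\item $(w,\Box_iA)$ calls $(v,A)$ whenever $v$ is the witness at $w$ of some
$\Box_iB$ with $(w,\Box_iB)\in S$.
\end{itemize}
The first two rules generate finitely many pairs from any given one, because the
letters of $p\sigma_w$ are self-evident at $w$. By induction, $S$ has finitely many
pairs at each depth of the tree, so each pair calls finitely many others. Measure a
formula by the largest rank of its letters, and then by its length. Every call
lowers this measure in the lexicographic order. By K\H{o}nig's Lemma, $S$ is finite.

Keep only the worlds that occur in $S$. At such a world $w$, keep the definitions of
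the letters occurring in formulas paired with $w$, and make all other letters
self-evident. These are still dictionaries, and they respect the ranks. Keep the
truth values of self-evident letters, and determine the others from~\eqref{eq:M} by
recursion on rank. By induction on the measure, $A$ keeps its truth value at $w$ for
every $(w,A)\in S$. In particular $\phi$ remains true at $w_0$.

Letters that occur neither in $\phi$ nor on either side of a remaining definition
can be made false everywhere. Models of this form can be enumerated and checked
effectively.
\end{proof}

\section{Finitely Many Words}\label{sec:fin}

The proof of Theorem~\ref{thm:rank} needs a supply of new letters. We now show what
happens without one. In this section $\Prop$ is a fixed finite set with at least 28
elements. We use one agent and drop the index from $\Box$ and $\Diamond$.

We write $\tup{A^1,\dots,A^k}$ for the right-nested conjunction of $A^1,\dots,A^k$
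when we use it to store data. For fixed $k$ its components are uniquely determined.
Choose a letter $o$. A formula is \emph{plain} if $o$ is its only letter. The
\emph{numerals} are $\overline0=o$ and $\overline{n+1}=\tup{\overline n,o}$.

A \emph{machine} is a nondeterministic two-counter machine. Its states are natural
numbers, and it has a finite non-empty set of transitions $(k,\alpha^1,\alpha^2,l)$.
Such a transition leads from state $k$ to state $l$ and applies the action
$\alpha^j$ to counter $j$. An action is an increment, a decrement (possible only on
a positive counter), a test for zero, or a skip. A run starts in state $0$ with both
counters zero. It is \emph{recurring} if it is infinite and visits state $0$
infinitely often. We use the fact that the existence of a recurring run for a given
machine is $\Sigma^1_1$-hard~\cite{AH,HPS}.

We represent a configuration by a tuple of four formulas: the state, the two
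counters, and a timer. The timer is the standard device for replacing recurrence by
an unbounded guess; see~\cite{Harel}. To a transition $(k,\alpha^1,\alpha^2,l)$ we
associate the patterns
\[ L=\tup{\overline k,L^1,L^2,L^3}\qquad\text{and}\qquad
   N=\tup{\overline l,N^1,N^2,N^3} \]
in the letters $o,u^1,\dots,u^4$. For $j=1,2$ their components are as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\alpha^j$ & increment & decrement & zero & skip\\
\midrule
$L^j$ & $u^j$ & $\tup{u^j,o}$ & $o$ & $u^j$\\
$N^j$ & $\tup{u^j,o}$ & $u^j$ & $o$ & $u^j$\\
\bottomrule
\end{tabular}
\end{center}
The pair $(L^3,N^3)$ is $(u^3,u^4)$ if $k=0$, and $(\tup{u^3,o},u^3)$ otherwise.
Write $X\nxt Y$ if $X=L\theta$ and $Y=N\theta$ for some transition and some
substitution $\theta$ fixing $o$. Put $X^0=\tup{o,o,o,o}$ and
\[ \Step=\bigvee\nolimits_{(L,N)}\bigl((x\equiv L)\land(y\equiv N)\bigr), \]
where the disjunction ranges over the transitions.

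\begin{lemma}\label{lem:machine}
The machine has a recurring run iff there is an infinite sequence
$X^0\nxt X^1\nxt\cdots$. In that case the sequence can be chosen so that all $X^t$,
and the values of $u^1,\dots,u^4$ at each step, are built from $o$ by conjunction
alone.
\end{lemma}

\begin{proof}
In such a sequence the first three components are numerals that describe a run. The
fourth gets shorter at each step from a state other than $0$, so the run is
recurring. Conversely, given a recurring run, let the timer be the numeral for the
number of steps until the machine is in state $0$. Give unused $u^j$ the value $o$.
\end{proof}

A frame is \emph{total} if all its relations equal $W\times W$. Our central lemma is
the following.

\begin{lemma}\label{lem:central}
From a machine one can compute a formula $\Phi\in\Lng$ of modal depth two such that:
\begin{enumerate}[(i)]
\item if $\Phi$ is true somewhere in a model, then the machine has a recurring run
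and the model is not grounded;
\item if the machine has a recurring run, then $\Phi$ is satisfiable on a countably
infinite total frame.
\end{enumerate}
\end{lemma}

The difficulty is that a formula cannot pass itself on. A letter used to hold the
formula is not self-evident, and so it must not occur in that formula. We therefore
pass on a plain quotation. Each world has to guess the quoted text, and the guess is
checked at other worlds, whose dictionaries carry out the quoting.

\begin{definition}[Quotation]
List the letters other than $o$ as $p_1,p_2,\dots$, and let $F=(o\land\neg o)$. The
dictionaries $\gamma$ and $\gamma'$ fix $o$ and satisfy
\[ p_k\gamma=\neg^{2k}F,\qquad p_k\gamma'=F. \]
The \emph{quotation} of $A$ is the plain formula $\quo A=\tup{A\gamma,A\gamma'}$.
\end{definition}

That a term can be recovered from two sufficiently different instances is familiar
from anti-unification~\cite{Plotkin}.

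\begin{lemma}\label{lem:quote}
If $\quo A=\quo B$, then $A=B$.
\end{lemma}

\begin{proof}
We have $A=o$ iff $A\gamma=o$. Moreover, $A$ is a letter other than $o$ iff
$A\gamma$ is a negation and $A\gamma'$ is a conjunction, and then $A\gamma$
determines this letter. In the remaining case $A$ and $B$ are compound with the same
main connective, and we apply induction to their arguments.
\end{proof}

Choose a second letter $r$. For each letter $p\neq o$, let
\[ Q(p)\;=\;\neg p
 \;\land\;\bigl((o\land(r\equiv r\gamma))\to(p\equiv p\gamma)\bigr)
 \;\land\;\bigl((o\land(r\not\equiv r\gamma))\to(p\equiv r)\bigr). \]
Let $Q$ be the conjunction of all $Q(p)$. This is where we use that $\Prop$ is
finite.

\begin{lemma}\label{lem:control}
Suppose $v\vDash Q\land o$.
\begin{enumerate}[(i)]
\item If $v\vDash p\equiv r\gamma$ for a letter $p\neq o$, then $\sigma_v=\gamma$
and $p=r$.
\item If $r\sigma_v$ is a conjunction, then $p\sigma_v=r\sigma_v$ for all letters
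$p\neq o$.
\item If $v\vDash r\equiv F$, then $\sigma_v=\gamma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), if $r\equiv r\gamma$ were false at $v$, then $Q(p)$ would give $p\equiv r$
and hence $r\equiv r\gamma$. So it is true, and $q\sigma_v=q\gamma\sigma_v$ for all
letters $q\neq o$. None of these letters is self-evident, so $o$ must be. Thus
$\sigma_v=\gamma$, and $p\gamma=r\gamma$ gives $p=r$.

For (ii), $r\gamma\sigma_v$ is a negation, so $r\not\equiv r\gamma$ holds at $v$ and
the last conjunct of each $Q(p)$ applies. For (iii), by (ii) all letters other than
$o$ have the compound meaning $F\sigma_v$. Again $o$ must be self-evident.
\end{proof}

We can now write down the formula. Choose two disjoint blocks $B_0$ and $B_1$ of
letters other than $o$ and $r$. Each block contains a copy of the thirteen letters
\[ a,\ c,\ d,\ e,\ g,\ g',\ h,\ x,\ y,\ u^1,\ u^2,\ u^3,\ u^4. \]
This accounts for the number 28. Let $T$ be the conjunction of the following six
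formulas.
\begin{align}
&\Diamond(o\equiv\neg\neg r) \label{t1}\\
&\Diamond(o\equiv(r\land r)) \label{t2}\\
&\Diamond\bigl(o\land(\tup{r,a,c}\equiv g)\bigr) \label{t3}\\
&\Diamond\bigl(o\land(\tup{r,a,c}\equiv g')\bigr) \label{t4}\\
&\Diamond\bigl(o\land(r\equiv\tup{y,F})\bigr) \label{t5}\\
&\Diamond\bigl(c\land(a\equiv\tup{h,\tup{g,g'},y})\bigr) \label{t6}
\end{align}
For $b\in\{0,1\}$, a subscript $b$ on $T$, on $\Step$ or on one of the thirteen
letters denotes its copy in block $B_b$. Let $Q_b$ be the conjunction of the $Q(p)$
with $p\notin B_{1-b}$. Define
\begin{align*}
K_b &= \bigl(d_b\equiv\tup{\tup{g_b,g'_b},h_b,x_b}\bigr)\land\Step_b\land
       \Eval(e_b,T_b)\land\Box Q_b\land\Box\Box Q_b,\\
P_b &= \tup{r,d_b,K_b},\\
D_b(X) &= \tup{\quo{P_{1-b}},\quo{P_b},X},\\
\Ready_b(X) &= K_b\land(d_b\equiv D_b(X))\land\Box Q.
\end{align*}
Note that $K_b$ contains no letter of $B_{1-b}$, and that $Q_0\land Q_1$ is
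equivalent to $Q$.

One can think of $K_0$ and $K_1$ as two programs that call each other. The letter
$d$ receives the input, which consists of two quotations and a configuration. The
letters $a$ and $c$ guess the input letter and the text of the other program.
Formulas~\eqref{t1}--\eqref{t4} verify the guess, \eqref{t5} checks that the next
configuration is plain, and \eqref{t6} makes the call. Neither program can mention
all letters, but two consecutive ones together enforce $Q$.

\begin{lemma}\label{lem:step}
Suppose $X$ is plain and $w\vDash\Ready_b(X)$ in a model. Then there are a plain $Y$
and a successor $v$ of $w$ such that $X\nxt Y$, $v\vDash\Ready_{1-b}(Y)$, and
$(w,e_b)$ depends on $(v,e_{1-b})$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_w$. By Lemma~\ref{lem:tools}(i), $w\vDash T_b\sigma$. Let
$v_1,\dots,v_6$ be successors of $w$ witnessing its six conjuncts. They all satisfy
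$Q$.

\emph{The letter $o$ is self-evident.} The meaning of $o\sigma$ is a negation at
$v_1$ and a conjunction at $v_2$. So $o\sigma$ is a letter by
Lemma~\ref{lem:tools}(ii). It is true at $v_3$, where $Q$ makes all letters other
than $o$ false. Hence $o\sigma=o$.

It follows that $\sigma$ fixes all plain formulas, including $D_b(X)$. The two
equations for $d_b$ now give
\[ g_b\sigma=P_{1-b}\gamma,\qquad g'_b\sigma=P_{1-b}\gamma',\qquad
   h_b\sigma=\quo{P_b},\qquad x_b\sigma=X. \]
Put $Y=y_b\sigma$. From $w\vDash\Step_b$ we get $X\nxt Y$.

\emph{The guess is correct.} Put $Z=\tup{r,a_b,c_b}\sigma$. We have
\[ v_3\vDash o\land(Z\equiv P_{1-b}\gamma)\qquad\text{and}\qquad
   v_4\vDash o\land(Z\equiv P_{1-b}\gamma'). \]
Comparing first components yields $v_3\vDash r\sigma\equiv r\gamma$ and
$v_4\vDash r\sigma\equiv F$. So $r\sigma$ is a letter by Lemma~\ref{lem:tools}(ii).
It is not $o$, since the meaning of $F$ is always longer than that of $o$.
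Lemma~\ref{lem:control}(i) gives $\sigma_{v_3}=\gamma$ and $r\sigma=r$, and then
Lemma~\ref{lem:control}(iii) gives $\sigma_{v_4}=\gamma'$. The two displayed
equations therefore say that $\quo Z=\quo{P_{1-b}}$. By Lemma~\ref{lem:quote},
\[ a_b\sigma=d_{1-b}\qquad\text{and}\qquad c_b\sigma=K_{1-b}. \]

\emph{The formula $Y$ is plain.} We have $v_5\vDash o\land(r\equiv\tup{Y,F})$. By
Lemma~\ref{lem:control}(ii), every letter other than $o$ has the meaning
$\tup{Y,F}\sigma_{v_5}$ at $v_5$. This is longer than $Y\sigma_{v_5}$, so no such
letter occurs in $Y$.

\emph{The next world is ready.} Inserting the values found above into~\eqref{t6}, we
see that $v=v_6$ satisfies $K_{1-b}\land(d_{1-b}\equiv D_{1-b}(Y))$. In particular
$v\vDash\Box Q_{1-b}$. Also $v\vDash\Box Q_b$, because $w\vDash\Box\Box Q_b$. Hence
$v\vDash\Ready_{1-b}(Y)$.

Finally, $e_b\sigma=\neg T_b\sigma$ contains the conjunct $\neg e_{1-b}$ of
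$K_{1-b}$ under exactly one modality and outside all equations. So $(w,e_b)$ depends
on $(v,e_{1-b})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:central}]
Let $\Phi=\Ready_0(X^0)$. Its modal depth is two, even if we count modalities inside
equations. Part (i) follows by iterating Lemma~\ref{lem:step} and applying
Lemma~\ref{lem:machine}.

For (ii), take a sequence $X^0\nxt X^1\nxt\cdots$ as in the second sentence of
Lemma~\ref{lem:machine}. Consider the total frame on the following worlds, where
$t$ ranges over $\mathbb N$. All letters other than $o$ are false everywhere.
\begin{center}
\begin{tabular}{lll}
\toprule
world & dictionary & value of $o$\\
\midrule
$v_1$ & $o\mapsto\neg\neg r$ & false\\
$v_2$ & $o\mapsto(r\land r)$ & false\\
$v_3$ & $\gamma$ & true\\
$v_4$ & $\gamma'$ & true\\
$v_{5,t}$ & $p\mapsto\tup{X^{t+1},F}$ for all $p\neq o$ & true\\
$w_t$ & see below & false\\
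\bottomrule
\end{tabular}
\end{center}
At $w_t$ we define exactly the letters of $B_b$, where $b=t\bmod2$:
\begin{align*}
a_b&\mapsto d_{1-b}, & c_b&\mapsto K_{1-b}, &
g_b&\mapsto P_{1-b}\gamma, & g'_b&\mapsto P_{1-b}\gamma',\\
h_b&\mapsto\quo{P_b}, & x_b&\mapsto X^t, &
y_b&\mapsto X^{t+1}, & d_b&\mapsto D_b(X^t).
\end{align*}
The letters $u^j_b$ get the values used in the step $X^t\nxt X^{t+1}$. The letter
$e_b$, which does not occur in $T_b$, is defined as the result of applying these
replacements to $\neg T_b$. None of the resulting definitions contains a letter of
$B_b$, so we have a dictionary.

In this premodel $Q$ holds everywhere. Indeed, at $v_3$ all equations
$p\equiv p\gamma$ hold. At $v_4$ and $v_{5,t}$ we have $r\not\equiv r\gamma$, and all
letters other than $o$ have the same meaning. At the remaining worlds $o$ is false.
By the choice of the dictionaries it follows that $w_t\vDash\Ready_b(X^t)$ for all
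$t$. In particular $w_0\vDash\Phi$.

It remains to verify~\eqref{eq:M}. Each letter is false wherever it is defined, so
we must show that its definition is false there. At $v_1$ and $v_2$ this holds
because $r$ is false, and at $v_3$, $v_4$ and $v_{5,t}$ because $F$ is a
contradiction. At $w_t$ we have the following cases.
\begin{itemize}
\item The definitions of $a_b$, $x_b$, $y_b$ and $u^j_b$ are false letters or
conjunctions of false letters.
\item Those of $g_b$, $g'_b$, $h_b$ and $d_b$ have the contradiction $r\gamma$ or
$r\gamma'$ as a conjunct.
\item The definition $K_{1-b}$ of $c_b$ is false, since its first conjunct equates
the self-evident letter $d_{1-b}$ with a conjunction.
\item The definition $\neg T_b\sigma_{w_t}$ of $e_b$ is false, since the six
conjuncts of $T_b\sigma_{w_t}$ are witnessed by $v_1$, $v_2$, $v_3$, $v_4$,
$v_{5,t}$ and $w_{t+1}$.\qedhere
\end{itemize}
\end{proof}

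This brings us to the main theorem. It covers the class of all frames and the frame
classes of T, S4, KD45 and S5, among others.

\begin{theorem}\label{thm:fin}
Let $\Prop$ be finite with at least 28 letters, and let $\mathcal C$ be a class of
frames containing a countably infinite total frame.
\begin{enumerate}[(i)]
\item Some formula of $\Lng$ is satisfiable over $\mathcal C$ but has no grounded
model.
\item Validity over $\mathcal C$ is $\Pi^1_1$-hard, already for formulas of modal
depth two with one agent. It is $\Pi^1_1$-complete if $\mathcal C$ is defined by a
first-order sentence.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma~\ref{lem:central} to a machine with a recurring run. By the
same lemma, $\neg\Phi$ is valid over $\mathcal C$ iff the machine has no recurring
run. This gives hardness.

For the upper bound, regard a model as a first-order structure with the relations
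$R_i$ and a unary predicate for the truth set of each formula. Take a countable
elementary substructure containing the world of evaluation, and keep the valuations
and dictionaries of its worlds. By induction all formulas keep their truth values,
so we have a model, and its frame is in $\mathcal C$. Thus $\phi$ is satisfiable iff
there exist a countable frame satisfying the given sentence, dictionaries, and a
table of truth values that obeys the semantic clauses and~\eqref{eq:M} and makes
$\phi$ true somewhere. This is a $\Sigma^1_1$ condition.
\end{proof}

\section{Stating \emph{the} Definition}\label{sec:the}

The operator $:=$ of~\cite{GW} compares the definition of a letter with a formula
taken literally. So that substitution is always defined, we allow any formula on its
left side. Let $\Lng^{:=}$ extend $\Lng$ by a binary connective with the clause
\[ \M,w\vDash(A:=B)\iff A\sigma_w=B. \]
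Dictionaries now take values in $\Lng^{:=}$, and substitutions act on both sides of
$:=$. In the definition of dependence, $A:=B$ counts as an equation.
Lemmas~\ref{lem:tools} and~\ref{lem:machine} are unaffected.

In the Boolean setting this operator was proposed partly as a simplification. Here
it removes the protection offered by an infinite vocabulary. The reason is that
$\Diamond(A:=B)$ forces $B$ to be a substitution instance of $A$. So a guessed copy
of a text can be checked without quoting it.

\begin{theorem}\label{thm:the}
Let $\Prop$ be infinite, and let $\mathcal C$ be a class of frames containing a
countably infinite total frame. Then both conclusions of Theorem~\ref{thm:fin} hold
for $\Lng^{:=}$.
\end{theorem}

\begin{proof}
It suffices to prove the analogue of Lemma~\ref{lem:central}. Given a machine, use
$o$ and the eleven letters $a,c,d,e,x,y,z,u^1,\dots,u^4$ to form
\begin{align*}
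U &= \Diamond\bigl(\tup{o,\tup{a,c}}:=\tup{o,z}\bigr)\land
     \Diamond\bigl(z:=\tup{a,c}\bigr)\land
     \Diamond\bigl(c\land(a:=\tup{z,y})\bigr),\\
J &= \bigl(d\equiv\tup{\tup{a,c},x}\bigr)\land\Step\land\Eval(e,U),\\
H &= \tup{d,J}.
\end{align*}
A \emph{renaming} is a substitution that fixes $o$ and maps letters to letters, not
necessarily injectively. For renamings $\rho$ and $\rho'$, put
\[ \Ready(\rho,\rho',X)=J\rho\land\bigl(d\rho:=\tup{H\rho',X}\bigr). \]
Let $\rho_0,\rho_1,\rho_2$ send the eleven letters bijectively to three disjoint
blocks not containing $o$, and let $\Phi=\Ready(\rho_0,\rho_1,X^0)$.

Suppose $w\vDash\Ready(\rho,\rho',X)$ in a model, and write $\sigma=\sigma_w$. The
letter $o$ occurs in $d\rho\sigma=\tup{H\rho',X}$, so it is self-evident. The first
conjunct of $J\rho$ gives $a\rho\sigma=d\rho'$, $c\rho\sigma=J\rho'$ and
$x\rho\sigma=X$. Put $Y=y\rho\sigma$ and $Z=z\rho\sigma$. Then $X\nxt Y$.

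As $e\rho$ is a letter, Lemma~\ref{lem:tools}(i) gives $w\vDash U\rho\sigma$. The
first two conjuncts provide dictionaries $\tau$ and $\tau'$ with
\[ o\tau=o,\qquad H\rho'\tau=Z,\qquad Z\tau'=H\rho'. \]
For each letter $p$ of $H$ we get $p\rho'\tau\tau'=p\rho'$, so $p\rho'\tau$ is a
letter. Thus $Z=H\rho''$ for a renaming $\rho''$. The third conjunct now provides a
successor $v$ satisfying $\Ready(\rho',\rho'',Y)$, and $(w,e\rho)$ depends on
$(v,e\rho')$. By iteration, a model of $\Phi$ yields a regress and a recurring run.

Conversely, take a sequence $X^0\nxt X^1\nxt\cdots$ as in the second sentence of
Lemma~\ref{lem:machine}. Use the total frame on worlds $w_t$ for $t\in\mathbb N$ and
$v_{j,k}$ for distinct $j,k\in\{0,1,2\}$. Indices of $\rho$ and $v$ are read modulo
3. All letters are false everywhere. At $v_{j,k}$, define $p\rho_j$ as $p\rho_k$ for
each of the eleven letters $p$. At $w_t$, define $p\rho_t$ as $p\theta_t$, where
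$\theta_t$ fixes $o$ and
\begin{align*}
a\theta_t&=d\rho_{t+1}, & c\theta_t&=J\rho_{t+1}, & z\theta_t&=H\rho_{t+2},\\
x\theta_t&=X^t, & y\theta_t&=X^{t+1}, & d\theta_t&=\tup{H\rho_{t+1},X^t}.
\end{align*}
The $u^j\theta_t$ are the values used in the step $X^t\nxt X^{t+1}$, and
$e\theta_t=\neg U\theta_t$, which is well defined because $e$ does not occur in $U$.
These definitions avoid the block of $\rho_t$, so they form a dictionary. By
construction, $w_t\vDash\Ready(\rho_t,\rho_{t+1},X^t)$.

For~\eqref{eq:M} we again check that all definitions are false. At $w_t$ the formula
$J\rho_{t+1}$ is false because $d\rho_{t+1}$ is self-evident. The formula
$\neg U\theta_t$ is false because the conjuncts of $U\theta_t$ are witnessed by
$v_{t+1,t+2}$, $v_{t+2,t+1}$ and $w_{t+1}$. Every other definition, at any world, is
a letter or has a letter as a conjunct.
\end{proof}

\section{Conclusion and Future Work}

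We asked whether non-circular dictionaries keep self-reference out once words may be
defined in terms of beliefs and meanings. With $\equiv$ alone and an unlimited supply
of words, no satisfiable formula can force a regress. With a finite supply of at
least 28 words, or with the operator $:=$, a formula can reproduce itself from world
to world, and the logic cannot be recursively axiomatized. The Boolean completeness
theorem of~\cite{GW} therefore has no counterpart in these two cases.

Recent logics of knowing values also handle structured data, such as terms with
function symbols~\cite{BS} or numbers with a successor function~\cite{HW}. There a
value is never itself evaluated as a formula. In the logic of ambiguity of Halpern
and Kets~\cite{HK}, agents differ in their valuations, and meanings have no syntactic
structure. Our constructions need both structure and evaluation. They also use a
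feature specific to~\cite{GW}: the letters from which meanings are built are the very
letters that other dictionaries may define.

Several questions remain open. We have not determined whether $\Lng$ with infinitely
many letters is decidable over arbitrary frames. Theorem~\ref{thm:fmp} gives no bound
on the size of the definitions, but it does show that this logic is decidable if it
is recursively axiomatizable. We have also made no attempt to minimize the number
28, and it would be interesting to know how many words a regress requires over
arbitrary frames. Finally, in a ranked model the defined letters can be evaluated
again, in exactly one way, after any restriction of the set of worlds. This makes
ranked models a natural setting for public announcements with modal definitions.

\begin{thebibliography}{99}

\bibitem{AH} R.~Alur and T.~A.~Henzinger.
A really temporal logic.
\emph{Journal of the ACM} 41(1), 1994.

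\bibitem{BS} A.~Baltag and S.~Smets.
Group knowledge of hypothetical values.
arXiv:2511.22379, 2025.

\bibitem{GW} M.~Gattinger and Y.~Wang.
How to agree without understanding each other: Public announcement logic with
Boolean definitions.
In \emph{Proceedings of TARK 2019}. arXiv:1907.09105.

\bibitem{HLW} V.~Halbach, H.~Leitgeb and P.~Welch.
Possible-worlds semantics for modal notions conceived as predicates.
\emph{Journal of Philosophical Logic} 32, 2003.

\bibitem{HK} J.~Y.~Halpern and W.~Kets.
A logic for reasoning about ambiguity.
\emph{Artificial Intelligence} 209, 2014.

\bibitem{Harel} D.~Harel.
Effective transformations on infinite trees, with applications to high
undecidability, dominoes, and fairness.
\emph{Journal of the ACM} 33(1), 1986.

\bibitem{HPS} D.~Harel, A.~Pnueli and J.~Stavi.
Propositional dynamic logic of nonregular programs.
\emph{Journal of Computer and System Sciences} 26(2), 1983.

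\bibitem{Kripke} S.~Kripke.
Outline of a theory of truth.
\emph{Journal of Philosophy} 72(19), 1975.

\bibitem{Lem} S.~Lem.
\emph{Dzienniki gwiazdowe} (\emph{The Star Diaries}). 1957.

\bibitem{Lew} S.~Lewitzka.
$\in_K$: a non-Fregean logic of explicit knowledge.
\emph{Studia Logica} 97(2), 2011.

\bibitem{MM} J.~S.~Miller and L.~S.~Moss.
The undecidability of iterated modal relativization.
\emph{Studia Logica} 79(3), 2005.

\bibitem{Plotkin} G.~D.~Plotkin.
A note on inductive generalization.
\emph{Machine Intelligence} 5, 1970.

\bibitem{Smu} R.~M.~Smullyan.
Languages in which self reference is possible.
\emph{Journal of Symbolic Logic} 22(1), 1957.

\bibitem{HW} H.~Wang.
Knowing-value logic with successor arithmetic.
arXiv:2606.31891, 2026.

\bibitem{Yablo} S.~Yablo.
Paradox without self-reference.
\emph{Analysis} 53(4), 1993.

\end{thebibliography}
\end{document}
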